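\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathcal C}
\newcommand{\MM}{\mathcal M}
\newcommand{\sm}{\le_{\rm sm}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\Large\bf Minimal Copulas under the Supermodular Order:\\ A Characterization up to Dimension Five\\ That Fails from Dimension Eight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Ahn and Fuchs proved that every copula which is minimal in the concordance order minimizes Kendall's tau, and that the converse fails for $d\ge4$. We obtain an exact criterion for minimality in the supermodular order. In dimension $d\le5$, a distribution with arbitrary margins is minimal in this order if and only if it is concentrated on a set containing no two points $x\le y$ that differ in at least two coordinates. Equivalently, the distribution and its conditional distributions given at most $d-2$ coordinates have concordance probability zero. The criterion is necessary in every dimension, but for every $d\ge8$ we construct a copula that is concentrated on an antichain and is not minimal. For the concordance order such a copula exists for every $d\ge6$, and in these dimensions the two orders have different minimal elements. We also prove, in every dimension, that a random vector is minimal in the supermodular order whenever each coordinate is countermonotonic with the sum of the others.
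\end{abstract}

\section{Introduction}

For a bivariate distribution, extreme negative dependence has three equivalent descriptions; see, e.g., \cite{PW,Tchen}:
\begin{itemize}
\item[--] no other distribution is smaller in the supermodular order, or in the concordance order,
\item[--] the distribution is concentrated on a set without two points $x<y$,
\item[--] two independent observations are concordant with probability zero.
\end{itemize}
The first description explains the role of countermonotonicity in optimization, and the other two make it recognizable. For $d\ge3$ there is no least copula, but the first description still makes sense: it defines the minimal elements of the order. The problem is then to recognize them.

For the concordance order, Lee, Cheung and Ahn \cite{LCA} proved that a copula is minimal if some strictly increasing continuous transformations of $d$ or $d-1$ of its coordinates have a constant sum; see also \cite{LA}. Ahn and Fuchs \cite{AF} found a necessary condition. They showed that a minimal copula belongs to the minimizers of Kendall's tau, which had been described in \cite{FMS}, and that this condition is not sufficient for $d\ge4$. They also noted that minimality in the concordance order implies minimality in the supermodular order. The latter order governs problems such as the minimization of convex functions of a sum. In that context, Puccetti and Wang \cite{PW} introduced $\Sigma$--countermonotonicity, and Cossette et al.\ \cite{CMMS} studied its minimality properties for Bernoulli margins. A result of Bhaskar and Kumar \cite[Theorem 7]{BK} is also close to our subject: every function on an antichain of $\{0,1\}^d$ has a submodular extension.

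In this paper we study the following condition, which we call \emph{swap--countermonotonicity}: the distribution is concentrated on a set containing no two points $x\le y$ that differ in at least two coordinates. For such a pair, dependence can be lowered by exchanging one coordinate. The condition amounts to imposing that of Ahn and Fuchs on all conditional distributions (Proposition \ref{equiv}), and it is necessary for minimality in either order (Proposition \ref{nec}).

Our main result is that for $d\le5$ the condition characterizes minimality in the supermodular order, without any assumption on the margins or on the support (Theorem \ref{main}). In arbitrary dimension, the same method proves minimality in this order for finitely supported swap--countermonotonic distributions and for all $\Sigma$--countermonotonic ones (Theorem \ref{alld}).

Some restriction on the dimension is unavoidable. For $d\ge8$ there is a copula that is concentrated on an antichain and is minimal in neither order (Theorem \ref{eight}). For $d\ge6$ there is one that is minimal in the supermodular order but not in the concordance order (Theorem \ref{six}). In these dimensions, minimality of all finite configurations in a set carrying the copula does not imply minimality of the copula (Corollary \ref{finite}). We do not settle whether the criterion is sufficient for the supermodular order when $d\in\{6,7\}$, and we do not claim that it is sufficient for the concordance order when $3\le d\le5$.

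\section{Preliminaries}

This section collects the notation and the standard facts used below. Throughout, $d\ge2$, and a \emph{distribution} is a Borel probability measure on $\R^d$. We identify a copula with its measure and write $\CC$ for the set of all copulas.

\subsection*{Ordered Sets and Orthants}

The relations $x\le y$ and $x<y$ are understood coordinatewise, and $\one:=(1,\dots,1)$. We write
$$
x\lhd y\quad\text{if}\quad x\le y\ \text{ and }\ x_k<y_k\text{ for at least two indices }k.
$$
A set is an \emph{antichain} if it contains no distinct points $x\le y$. A set $L$ is a \emph{down--set} if $x\le y\in L$ implies $x\in L$.

An \emph{upper orthant} of $\R^k$ is a set $O_c:=\{x:x>c\}$ with $c\in[-\infty,\infty)^k$, and a \emph{lower orthant} is a set $-O_c$. An inequality between two finite measures on all upper (lower) orthants extends by monotone limits to orthants with some closed faces.

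\subsection*{Two Dependence Orders}

A function $f$ is \emph{supermodular} if $f(x)+f(y)\le f(x\wedge y)+f(x\vee y)$ for all $x,y$. It suffices to verify this in each pair of variables with the others fixed \cite{Topkis}. We write $Q\sm P$ if $\int f\,dQ\le\int f\,dP$ for all bounded Borel supermodular $f$. We write $Q\preceq P$ (\emph{concordance order}) if $Q(O)\le P(O)$ for all upper and all lower orthants $O$. The same notation is used for random vectors.

Indicators of orthants are supermodular. Hence $Q\sm P$ implies $Q\preceq P$, which in turn implies equality of the univariate margins. Both orders are preserved by deleting or repeating coordinates and by increasing transformations of the coordinates. We shall use two further facts:
\begin{itemize}
\item[--] The relation $\sm$ is closed under weak convergence \cite{MS}.
\item[--] Among bivariate distributions with given margins, the countermonotonic one is the least element for $\sm$ \cite{Tchen}.
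\end{itemize}
We call $P$ \emph{sm--minimal} if $Q\sm P$ implies $Q=P$, and \emph{c--minimal} if $Q\preceq P$ implies $Q=P$. As in \cite{AF}, the corresponding sets of copulas are denoted by $m(\CC,\sm)$ and $m(\CC,\preceq)$. Every c--minimal distribution is sm--minimal.

\subsection*{Kendall--Countermonotonicity}

A distribution is \emph{$\tau$--CM} if $\Pr[X<Y]=0$ for two independent observations $X,Y$. For a copula $C$ this probability is $\int C\,dC$, so $C$ is $\tau$--CM exactly when it minimizes Kendall's tau \cite{AF,FMS}. These copulas form the set $\CC_{\tau\text{-CM}}$.

\section{Swap--Countermonotonicity}

In this section we introduce the criterion, show that it is necessary in every dimension, and prove our positive results.

A distribution is \emph{swap--countermonotonic} (s--CM) if it is concentrated on a Borel set containing no pair $x\lhd y$. The set need not be closed. We write $\CC_{\text{s-CM}}$ for the set of s--CM copulas. The next result expresses the condition in terms of concordance probabilities:

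\begin{proposition}\label{equiv}
For a distribution $P$ the following are equivalent:
\begin{itemize}
\item[(1)] $P$ is s--CM.
\item[(2)] $\Pr[X\lhd Y]=0$ whenever $X$ and $Y$ both have distribution $P$, whatever their joint distribution.
\item[(3)] Let $X$ have distribution $P$. For every $K\subseteq\{1,\dots,d\}$ with $0\le|K|\le d-2$, the conditional distribution of $X_{K^c}$ given $X_K$ is almost surely $\tau$--CM.
\end{itemize}
\end{proposition}

\begin{proof}
Clearly (1) implies (2). To obtain (3) from (2), take $Y_K=X_K$ and let $X,Y$ be conditionally independent given $X_K$.

Assume (3). The support of a $\tau$--CM distribution contains no pair $x<y$, since such pairs form an open set. Let $\Gamma_K$ be the set of all $x$ such that the conditional distribution given $X_K=x_K$ is $\tau$--CM and has $x_{K^c}$ in its support. This set is Borel, as one sees from a countable base of the topology, and $P(\Gamma_K)=1$. If $x\lhd y$ and $K=\{k:x_k=y_k\}$, then $x$ and $y$ cannot both belong to $\Gamma_K$. Thus (1) holds with the set $\bigcap_K\Gamma_K$.
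\end{proof}

The case $K=\emptyset$ of (3) is the necessary condition of \cite[Theorem 3.9]{AF}. The exchange of a coordinate used there gives the stronger condition as well:

\begin{proposition}\label{nec}
In every dimension, every sm--minimal distribution is s--CM.
\end{proposition}

\begin{proof}
Suppose that $P$ is not s--CM. Then there are $X,Y$ with distribution $P$ and indices $i\ne j$ such that $A:=\{X\le Y,\ X_i<Y_i,\ X_j<Y_j\}$ has positive probability. Obtain $X^*,Y^*$ by exchanging $X_i$ and $Y_i$ on $A$, and let $Q$ be the average of their distributions. On $A$ we have $X^*\wedge Y^*=X$ and $X^*\vee Y^*=Y$. Therefore
$$
f(X^*)+f(Y^*)\le f(X)+f(Y)
$$
for every supermodular $f$, and $Q\sm P$. For $f(x)=\arctan x_i\,\arctan x_j$ the inequality is strict on $A$, so $Q\ne P$.
\end{proof}

For the converse we must exclude every smaller distribution, including those that are not obtained by exchanges. The following notion reduces this task to dimension $d-2$.

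Let $d\ge3$, $i\neq j$ and $a\in\R^2$, and write $x'$ for the vector $x$ with coordinates $i$ and $j$ deleted. Define measures on $\R^{d-2}$ by
\begin{align*}
P^+(B)&:=P\{x: x_i>a_1,\ x_j>a_2,\ x'\in B\},\\
P^-(B)&:=P\{x: x_i\le a_1,\ x_j\le a_2,\ x'\in B\}.
\end{align*}
A finite Borel measure $\mu$ on $\R^{d-2}$ is a \emph{link} of $P$ at $(i,j,a)$ if
$$
\mu(O)\le P^+(O)\ \text{ for all upper orthants},\qquad
\mu(O)\le P^-(O)\ \text{ for all lower orthants}.
$$

We can now state our main result.

\begin{theorem}\label{main}
Let $d\le5$. A distribution on $\R^d$ is sm--minimal if and only if it is s--CM. In particular,
$$
m(\CC,\sm)=\CC_{\text{\rm s-CM}}.
$$
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{nec}, and the case $d=2$ is classical. Sufficiency for $3\le d\le5$ is proved in Appendix A. Lemma \ref{links} shows, in every dimension, that a distribution without non--zero links is sm--minimal. Lemma \ref{nolinks} shows that an s--CM distribution has no non--zero links when $d\le5$.
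\end{proof}

In these dimensions, the criterion also passes to all distributions that are smaller in the concordance order:

\begin{corollary}
Let $d\le5$. If $P$ is s--CM and $Q\preceq P$, then $Q$ is s--CM and hence sm--minimal.
\end{corollary}

\begin{proof}
We may assume $d\ge3$. Let $X,Y$ have distribution $Q$, fix $(i,j,a)$ and put
$$
\mu(B):=\Pr[X\le Y,\ X_i\le a_1<Y_i,\ X_j\le a_2<Y_j,\ X'\in B].
$$
Then $\mu$ is a link of $Q$, and hence of $P$. By Lemma \ref{nolinks} it vanishes. Taking all pairs $i\ne j$ and all rational $a$ gives $\Pr[X\lhd Y]=0$.
\end{proof}

Two classes of distributions can be treated without restricting the dimension:

\begin{theorem}\label{alld}
Let $d\ge2$ be arbitrary and let $X$ have distribution $P$. Each of the following conditions implies that $P$ is sm--minimal:
\begin{itemize}
\item[(1)] $P$ is s--CM and has finite support.
\item[(2)] For every $i$, the pair $\bigl(X_i,\sum_{k\ne i}X_k\bigr)$ is countermonotonic.
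\end{itemize}
\end{theorem}

\begin{proof}
Let $d\ge3$. By Lemma \ref{links} it suffices to show that every link $\mu$ vanishes. We may assume that $P^+$ and $P^-$ are non--zero.

(1) A point that is not below any point of the finite set $\supp P^+$ lies in an upper orthant missing this set. It is therefore not in $\supp\mu$. The same argument applies to $P^-$. Thus a point of $\supp\mu$ would yield points $x\lhd y$ of $\supp P$, which is impossible.

(2) Put $s(z):=\sum_kz_k$ for $z\in\R^{d-2}$. For $x,y$ in a set of full measure, $x_i<y_i$ implies $x_j+s(x')\ge y_j+s(y')$. If also $x_j<y_j$, then $s(x')>s(y')$. Hence there is $c\in\R$ such that $P^+\{s>c\}=0=P^-\{s<c\}$ and at least one of $P^+,P^-$ vanishes on $\{s=c\}$. For $\lambda>0$ we have
$$
e^{\lambda s(z)}=\lambda^{d-2}\int 1_{O_b}(z)\,e^{\lambda s(b)}\,db ,
$$
so $\int e^{\lambda(s-c)}d\mu\le\int e^{\lambda(s-c)}dP^+$. Letting $\lambda\to\infty$ gives $\mu\{s>c\}=0$ and $\mu\{s=c\}\le P^+\{s=c\}$. Symmetrically, $\mu\{s<c\}=0$ and $\mu\{s=c\}\le P^-\{s=c\}$. Thus $\mu=0$.
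\end{proof}

Condition (2) is the stopping condition of the rearrangement algorithm \cite{PR}. It holds for every $\Sigma$--countermonotonic vector, that is, whenever $\sum_{k\in K}X_k$ and $\sum_{k\notin K}X_k$ are countermonotonic for all $K$ \cite{PW}.

The following examples illustrate the criterion.

\begin{examples}\label{mix}
Let $\nu_K(M)$ be the copula of the vector with coordinates $1-U$ on $K$ and $U$ off $K$, where $U$ is uniform on $[0,1]$. Let $\mathcal K$ be a non--empty family of subsets of $\{1,\dots,d\}$ that is closed under complements. Let $C$ be a mixture, with positive weights, of the copulas $\nu_K(M)$, $K\in\mathcal K$. Then $C$ is s--CM if and only if $\mathcal K$ contains no sets $K\subset L$ with $|L\setminus K|\ge2$.

Indeed, $C$ is concentrated on the points $\frac12\one+re_K$ with $r>0$ and $K\in\mathcal K$, where $e_K$ equals $1$ on $K$ and $-1$ off $K$. If such sets $K,L$ exist, then pairing points with the same $r$ violates Proposition \ref{equiv}\,(2). Otherwise all members of $\mathcal K$ are non--empty and proper. Then $re_K\le r'e_L$ forces $K\subseteq L$ and $r=r'$, so the two points differ in at most one coordinate.
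\begin{itemize}
\item[(1)] Let $d\ge4$ and let $\mathcal K$ consist of all non--empty proper subsets, with equal weights. This is the $\tau$--CM copula of \cite[Example 3.12]{AF}. It is not s--CM, so it is minimal in neither order.
\item[(2)] Let $d=4$ and let $\mathcal K$ consist of $\{1\}$, $\{2,3,4\}$ and all sets with two elements. Then $C$ is sm--minimal by Theorem \ref{main}. Comparing $\{1\}$ with $\{1,j\}$ shows that no sum of strictly increasing functions of two or more coordinates is almost surely constant. Thus the sufficient conditions of \cite{AF,LCA} do not apply.
\end{itemize}
\end{examples}

\section{Higher Dimensions}

In this section we show that even a copula concentrated on an antichain need not be minimal. Both constructions group the coordinates into pairs and use the following observation: if $\Sigma\subset\R^k$ is an antichain, then so is
\begin{equation}\label{lift}
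\{x\in\R^{2k}:(x_1+x_2,\dots,x_{2k-1}+x_{2k})\in\Sigma\}.
\end{equation}

\begin{theorem}\label{eight}
For every $d\ge8$ there is a copula that is concentrated on a Borel antichain and is not sm--minimal.
\end{theorem}

We start from four independent countermonotonic pairs and increase the dependence in infinitely many steps. Each step changes the sum of one pair, usually by a small negative amount and rarely by a larger positive one. The scheme is modelled on bi--martingales \cite{AH} and staircase laminates \cite{Faraco}.

\begin{proof}
It suffices to treat $d=8$, since further coordinates may be taken to be copies of the first.

\emph{Construction.} Put $N_n:=2^{n+1}$ and $\eps_n:=(N_1\cdots N_n)^{-1}$. Let $\omega_{i,n}$, $1\le i\le4$, $n\ge1$, be independent and uniform on $\{0,\dots,N_n-1\}$. The variables $T_i:=\sum_n\eps_n\omega_{i,n}$ are independent and uniform on $[0,1]$.

Choose disjoint infinite sets $D_1,D_2,\dots$ of even positive integers. Colour the elements of $D_r$, in increasing order, alternately with $1,2$ if $r$ is odd and with $3,4$ if $r$ is even. Write $c(n)$ for the colour of $n$, and call $n$ \emph{full} if $\omega_{c(n),n}=N_n-1$. Almost surely, only finitely many positions are full.

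We mark positions in rounds $r=1,2,\dots$, starting with $k_0:=0$. In round $r$ put $E_r:=\{n\in D_r:n>k_{r-1}\}$.
\begin{itemize}
\item[--] If $E_r$ has no full element, mark all of $E_r$ and stop.
\item[--] Otherwise let $m_r$ be its largest full element and mark all $n\in E_r$ with $n\ge m_r$. Let $k_r$ be the successor of $m_r$ in $D_r$, and continue.
\end{itemize}
The procedure stops almost surely. For each marked $n$, replace $\omega_{c(n),n}$ by $\omega_{c(n),n}+1$ modulo $N_n$. Let $T_i^*$ be the number formed from the new digits, and put
$$
V:=(T_1,1-T_1,\dots,T_4,1-T_4),\qquad U:=(T_1,1-T^*_1,\dots,T_4,1-T^*_4).
$$

\emph{We have $V\sm U$.} Let $U^{r,k}$ be the vector obtained by making only the replacements of the rounds before $r$ and those of round $r$ at positions $\ge k$. If $k\notin D_r$, then $U^{r,k+1}=U^{r,k}$.

For $k\in D_r$, condition on all digits except $\omega:=\omega_{c(k),k}$. This determines the earlier rounds. It also determines the marks of round $r$ at positions $\ge k$, because an element of $E_r$ is marked exactly when no larger element of $E_r$ is full. If $k$ is unmarked, the two vectors coincide. If $k$ is marked, they are equal and constant outside the pair $c(k)$. In that pair, $U^{r,k+1}$ and $U^{r,k}$ have the respective forms
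$$
(\alpha+\eps_k\omega,\ \beta-\eps_k\omega)\qquad\text{and}\qquad\bigl(\alpha+\eps_k\omega,\ \beta-\eps_k((\omega+1)\bmod N_k)\bigr).
$$
These have the same margins, and the first is countermonotonic. Hence $U^{r,k+1}\sm U^{r,k}$.

Put $U^{0,1}:=V$. Almost surely, $U^{r,k}\to U^{r-1,1}$ as $k\to\infty$, and $U^{r,1}\to U$ as $r\to\infty$. Since the order is closed, $V\sm U$. In particular, the distribution of $U$ is a copula.

\emph{The vector $U$ is concentrated on an antichain.} Put $S_i:=U_{2i-1}+U_{2i}-1=T_i-T_i^*$. A marked position $n$ contributes $(N_n-1)\eps_n$ to $S_{c(n)}$ if it is one of the $m_r$, and $-\eps_n$ otherwise. Thus $S$ is determined by the finite sequence $(m_1,m_2,\dots)$ and has countably many possible values. For even $n$,
$$
N_{n+2}\eps_{n+2}+N_{n+4}\eps_{n+4}+\dots=\eps_{n+1}+\eps_{n+3}+\dots<\eps_n .
$$
Consequently, two sums of such contributions are ordered by the smallest position at which the contributions differ.

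Let $S$ and $\tilde S$ come from different sequences, and let $r$ be the first round in which these differ. The contributions of earlier rounds cancel, so we disregard them. Up to symmetry there are two cases.
\begin{itemize}
\item[--] Both procedures continue, and $m_r<\tilde m_r$. The two smallest marks of the first are $m_r$ and $k_r$, which have different colours. The smallest mark of the second is $\tilde m_r\ge k_r$, and its contribution is positive. Hence $S_{c(m_r)}>\tilde S_{c(m_r)}$ and $S_{c(k_r)}<\tilde S_{c(k_r)}$.
\item[--] The first stops in round $r$ and the second continues. In the colour $i=c(\tilde m_r)$, the total contribution is negative for the first and positive for the second, so $S_i<\tilde S_i$. Let $n$ be the smallest non--full position marked by the second procedure in round $r+1$. Its colour $j$ is not used in round $r$, and $n$ is the smallest mark of that colour. The total contribution in colour $j$ is therefore zero for the first procedure and negative for the second, so $S_j>\tilde S_j$.
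\end{itemize}
The possible values of $S$ thus form a countable antichain. By \eqref{lift}, $U$ is concentrated on a Borel antichain. Finally, considering the smallest mark shows that $S\ne0$ almost surely. Hence $U$ and $V$ have different distributions.
\end{proof}

For the concordance order, three pairs are enough, and the antichain can be taken to be the support:

\begin{theorem}\label{six}
For every $d\ge6$ there is a copula that is sm--minimal but not c--minimal, and whose support meets $(0,1)^d$ in an antichain.
\end{theorem}

\begin{proof}
In Appendix B we construct a distribution $P$ on $\R^6$ whose support is an antichain and whose margins have positive densities. It is not c--minimal (Lemma \ref{order}) but is sm--minimal (Lemma \ref{smmin}). Its copula settles the case $d=6$.

For $d>6$, append copies of the first coordinate to $P$. Only sm--minimality requires an argument. Let $Y$ be below the extended distribution in the order $\sm$. Then $(Y_k,Y_2,\dots,Y_6)$ has distribution $P$ for each $k\in\{1,7,\dots,d\}$. On an antichain, the first coordinate is determined by the others. Hence $Y_k=Y_1$ almost surely for these $k$, and $Y$ has the extended distribution.
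\end{proof}

In multi--marginal transport with a fixed bounded continuous cost, a plan is optimal if it is concentrated on a set on which all finitely supported plans are optimal \cite{Griessler}. The analogous principle for minimality is false:

\begin{corollary}\label{finite}
For $d\ge6$ there is a copula that is not c--minimal, although it is concentrated on a Borel set on which every finitely supported distribution is minimal in both orders. For $d\ge8$ it can be chosen not to be sm--minimal either.
\end{corollary}

\begin{proof}
Let $P$ be supported on a finite antichain $A$, and let $Q\preceq P$. Orthants missing $A$ are $Q$--null. Thus every point of $\supp Q$ lies between two points of $A$ and hence belongs to $A$. For $x\in A$ we have $Q\{x\}\le Q\{y:y\ge x\}\le P\{x\}$, so $Q=P$. Now apply Theorems \ref{eight} and \ref{six}.
\end{proof}

The results for copulas can be displayed as
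$$
m(\CC,\preceq)\quad\subseteq_{I}\quad m(\CC,\sm)\quad\subseteq_{II}\quad\CC_{\text{s-CM}}\quad\subseteq_{III}\quad\CC_{\tau\text{-CM}}.
$$
Inclusion $I$ is strict for $d\ge6$. Inclusion $II$ is an equality for $d\le5$ and is strict for $d\ge8$. Inclusion $III$ is strict for $d\ge4$ by Example \ref{mix}\,(1).

\appendix

\section{Appendix: Proof of Theorem \ref{main}}

The proof has two parts. We first show that a decrease of a bivariate margin produces a link. We then show that, in at most three variables, a link must be concentrated both below the mass of $P^+$ and above the mass of $P^-$.

\begin{lemma}\label{links}
Let $d\ge3$. Suppose that, for all $i\ne j$ and all $a$ in a dense subset of $\R^2$, zero is the only link of $P$ at $(i,j,a)$. Then $P$ is sm--minimal.
\end{lemma}

\begin{proof}
Let $Q\sm P$. Take $(i,j)=(1,2)$ and put $\chi_l:=1_{\{x_l>a_l\}}$ for $l=1,2$, and
$$
H(a):=\int\chi_1\chi_2\,dP-\int\chi_1\chi_2\,dQ\ \ge0 .
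$$
We construct a link of mass at least $H(a)$.

Let $F$ and $G$ be finite non--negative combinations of indicators of upper and of lower orthants of $\R^{d-2}$, respectively. Suppose that $F+G\ge1$. Then
$$
f(x):=\chi_1\chi_2\,\bigl(F(x')-1\bigr)+(1-\chi_1)(1-\chi_2)\,G(x')
$$
is supermodular. To check this, let $\Delta_l$ denote an increment in the variable $x_l$. For distinct $k,l\ge3$,
\begin{align*}
\Delta_1\Delta_2f&=\Delta_1\chi_1\,\Delta_2\chi_2\,(F+G-1)\ge0,\\
\Delta_1\Delta_kf&=\Delta_1\chi_1\,\bigl(\chi_2\,\Delta_kF-(1-\chi_2)\,\Delta_kG\bigr)\ge0,\\
\Delta_k\Delta_lf&=\chi_1\chi_2\,\Delta_k\Delta_lF+(1-\chi_1)(1-\chi_2)\,\Delta_k\Delta_lG\ge0,
\end{align*}
and $\Delta_2\Delta_kf\ge0$ by symmetry. Since $f\ge-\chi_1\chi_2$, the inequality $\int f\,dQ\le\int f\,dP$ gives
\begin{equation}\label{dual}
H(a)\le\int F\,dP^++\int G\,dP^- .
\end{equation}

Regard orthants as open subsets of the compact space $\Omega:=[-\infty,\infty]^{d-2}$, an infinite corner coordinate imposing no restriction. For continuous $\varphi:\Omega\to\R$ put
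$$
p(\varphi):=\inf\Bigl\{\int F\,dP^++\int G\,dP^-:\ F+G\ge\varphi\Bigr\},
$$
where $F,G$ range over combinations of the above kind. The functional $p$ is finite, non--negative and sublinear. It vanishes for $\varphi\le0$, and $p(1)\ge H(a)$ by \eqref{dual}. The Hahn--Banach theorem yields a linear functional below $p$ that takes the value $p(1)$ at $1$. It is positive, so it is integration against a measure $\mu$ on $\Omega$ of mass $p(1)$.

If $O$ is an upper orthant and $\varphi\le1_O$, then $\int\varphi\,d\mu\le P^+(O)$. As $O$ is open, $\mu(O)\le P^+(O)$. Likewise, $\mu(O)\le P^-(O)$ for lower orthants. Applied to half--spaces, these inequalities show that $\mu$ is concentrated on $\R^{d-2}$. Thus $\mu$ is a link.

By the hypothesis and right continuity, $H$ vanishes identically, and the same holds for every pair $i\neq j$. A standard argument completes the proof. Map each coordinate onto $(0,1)$ by an increasing homeomorphism. Then $q(u):=\sum_{i<j}u_iu_j$ has the same integral under $P$ and $Q$. For a polynomial $g$, both $Nq+g$ and $Nq-g$ are supermodular on the cube when $N$ is large. Hence $\int g\,dP=\int g\,dQ$ for all polynomials, and $P=Q$.
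\end{proof}

For a finite set $Z\subset\R^3$, let $\MM(Z)$ be the family of upper orthants that are maximal, under inclusion, among those missing $Z$. The dimension enters through the following known bound; see \cite{DK}, and \cite{KRSV} for arbitrary dimension. We include a proof that allows ties.

\begin{lemma}\label{count}
We have $|\MM(Z)|\le2|Z|+1$. Each $O\in\MM(Z)$ belongs to $\MM(Z')$ for some $Z'\subseteq Z$ with $|Z'|\le3$.
\end{lemma}

\begin{proof}
Say that $z\in Z$ \emph{blocks face $i$} of $O_c$ if $z_i=c_i$ and $z_j>c_j$ for $j\ne i$. An orthant missing $Z$ is maximal exactly when every face with $c_i>-\infty$ is blocked. This proves the second assertion.

Let $O_c\in\MM(Z)$ and put $\max\emptyset:=-\infty$. Then $c_3=\max\{y_3:y\in Z,\ y_1>c_1,\ y_2>c_2\}$, so $c$ is determined by $(c_1,c_2)$. Unless $c_1=c_2=-\infty$, choose among the points blocking face $1$ or face $2$ a point $z$ with least third coordinate. If it blocks face $1$, then
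$$
c_1=z_1,\qquad c_2=\max\{y_2:y\in Z,\ y_1>z_1,\ y_3\ge z_3\}.
$$
Indeed, each such $y$ has $y_2\le c_2$ because $y\notin O_c$, and a point blocking face $2$ is among these $y$. The other case is symmetric. Thus $c$ is determined by $z$ and a choice of one of two faces.
\end{proof}

The next lemma is easy for closed sets $L$, but we need it for sets that are not closed. Its proof uses the random sampling method of Clarkson and Shor \cite{CS}.

\begin{lemma}\label{orthant}
Let $k\le3$, and let $\mu,\rho$ be finite Borel measures on $\R^k$ with $\mu(O)\le\rho(O)$ for all upper orthants $O$. If $\rho$ is concentrated on a Borel down--set $L$, then so is $\mu$.
\end{lemma}

\begin{proof}
By appending zero coordinates and replacing $L$ with $L\times\R^{3-k}$, we may assume $k=3$. We may also assume $\rho\ne0$. Let $A_0$ be a compact subset of $\R^3\setminus L$. The set $A:=A_0+[0,\infty)^3$ is closed and disjoint from $L$. It suffices to show that $\mu(A)=0$.

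Given $\eps>0$, choose a compact set $K\subseteq L$ with $\eta:=\rho(L\setminus K)<\eps$. Each $x\in K$ satisfies $x<b$ for some $b\notin A$. By compactness, a finite set $B$ of such points $b$ serves for all of $K$. An upper orthant missing $B$ then misses $K$.

Let $\rho_0$ be the normalized restriction of $\rho$ to $L\setminus K$; if $\eta=0$, take any probability measure on $L$. Let $X_1,X_2,\dots$ be independent with distribution $\rho_0$, and put
$$
Z_n:=B\cup\{X_1,\dots,X_n\},\qquad\MM_n:=\MM(Z_n).
$$
Since $Z_n$ misses $A$, no point of $Z_n$ lies above a point $x\in A$. Hence $O_{x-\delta\one}$ misses $Z_n$ for small $\delta>0$. Lowering the coordinates of its corner one at a time gives a member of $\MM_n$. Thus $\MM_n$ covers $A$, and
$$
\mu(A)\le\sum_{O\in\MM_n}\rho(O)=\eta\sum_{O\in\MM_n}\rho_0(O).
$$
A member of $\MM_n$ fails to belong to $\MM_{n+1}$ exactly when it contains $X_{n+1}$. Taking expectations, we obtain
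\begin{equation}\label{destroyed}
\mu(A)\le\eta\,\E|\MM_n\setminus\MM_{n+1}|\qquad\text{for every }n\ge0.
\end{equation}

By Lemma \ref{count}, for each $O\in\MM_{n+1}$ there are at most three indices $j\le n+1$ such that omitting $X_j$ from the sample destroys the maximality of $O$. Exchangeability therefore gives
$$
\E|\MM_{n+1}\setminus\MM_n|\le\frac{3\,\E|\MM_{n+1}|}{n+1}\le\frac{3\,(2|B|+2n+3)}{n+1},
$$
and the last expression tends to $6$. Moreover,
$$
\sum_{n<N}|\MM_n\setminus\MM_{n+1}|\le|\MM_0|+\sum_{n<N}|\MM_{n+1}\setminus\MM_n| .
$$
Averaging \eqref{destroyed} over $n<N$ and letting $N\to\infty$ yields $\mu(A)\le6\eps$.
\end{proof}

\begin{lemma}\label{nolinks}
If $3\le d\le5$ and $P$ is s--CM, then every link of $P$ is zero.
\end{lemma}

\begin{proof}
By inner regularity, $P$ is concentrated on a $\sigma$--compact set $\Gamma$ without pairs $x\lhd y$. Let $\mu$ be a link at $(i,j,a)$, and put
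$$
L:=\{z\in\R^{d-2}:z\le y'\text{ for some }y\in\Gamma\text{ with }y_i>a_1,\ y_j>a_2\}.
$$
This is a $\sigma$--compact down--set on which $P^+$ is concentrated. If $x\in\Gamma$, $x_i\le a_1$ and $x_j\le a_2$, then $x'\notin L$, since otherwise $x\lhd y$ for some $y\in\Gamma$. Thus $P^-$ is concentrated on the complement of $L$.

By Lemma \ref{orthant}, $\mu$ is concentrated on $L$. By the same lemma after the reflection $z\mapsto-z$, it is concentrated on the complement of $L$. Hence $\mu=0$.
\end{proof}

\begin{remark}
Lemma \ref{orthant} fails for $k=4$. In the proof of Theorem \ref{eight}, let $\mu$ and $\rho$ be the distributions of the first four coordinates of $V$ and of $U^{1,1}$. Then $\mu\sm\rho$. The down--set $\{u:u_1+u_2<1\text{ or }u_3+u_4<1\}$ has $\rho$--measure one and $\mu$--measure zero.
\end{remark}

\section{Appendix: The Distribution in Theorem \ref{six}}

We perturb three countermonotonic pairs so that the vector of pair sums lies in a compact antichain of $\R^3$. Most points of this antichain are close to the axes and supply mass to small orthants. Three exceptional points, together with their negatives, create the positive covariances needed for large orthants.

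Put $\kappa:=10^8$, $R_0:=m_0:=1$ and $R_1:=1/2$. For $n=1,2,\dots$ put $M_n:=\sum_{k<n}m_k$ and define, in this order,
\begin{gather*}
\eps_{n-1}:=\frac{R_n}{18\,\bigl(9+\kappa(1+2^nM_n)\bigr)},\qquad
b_n:=\frac{\eps_{n-1}}2,\qquad
m_n:=\begin{cases}b_n^{-2},&n\le3,\\2^{-n},&n\ge4,\end{cases}\\
a_n:=\frac{2^{-n-1}\eps_{n-1}}{\kappa\,m_n},\qquad R_{n+1}:=\frac{a_n}2 .
\end{gather*}
Also put $a_0:=\eps_0$. Then $m_n\ge2^{-n}$, $\sum_nm_n<\infty$, $R_{n+1}\le R_n/2$, and
\begin{equation}\label{chain}
R_n>\eps_{n-1}>b_n>a_n>R_{n+1}\qquad(n\ge1).
\end{equation}
For $n\ge0$ and $i\in\{1,2,3\}$, let $\sigma^{n,i}\in\R^3$ have $i$th coordinate $p_{n,i}$ and both other coordinates $-q_{n,i}$, where
$$
(p_{n,i},q_{n,i}):=\begin{cases}(R_n,\eps_n),&i\ne n\quad\text{(ordinary points)},\\(a_n,b_n),&i=n\quad\text{(exceptional points)}.\end{cases}
$$
Let $\Sigma$ consist of $0$ and all points $\pm\sigma^{n,i}$.

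\begin{lemma}\label{anti}
The set $\Sigma$ is a compact antichain.
\end{lemma}

\begin{proof}
The points $\sigma^{n,i}$ tend to $0$ and have coordinates of both signs. For fixed $i$, both $p_{n,i}$ and $q_{n,i}$ decrease strictly in $n$. Hence distinct points with the same sign pattern are incomparable.

The only remaining possibility is $\sigma^{n,i}\le-\sigma^{k,j}$ with $i\ne j$. This requires $p_{n,i}\le q_{k,j}$ and $p_{k,j}\le q_{n,i}$. For two ordinary points it is impossible, since $p>q$ for both. If only the first point is exceptional, it reads $a_n\le\eps_k$ and $R_k\le b_n$; by \eqref{chain} this gives both $k<n$ and $k>n$. The case in which only the second is exceptional is symmetric. For two exceptional points, \eqref{chain} forces $n=k$, contrary to $i\ne j$.
\end{proof}

For $z\in\R^3$ put
$$
\psi(z):=\prod_{j=1}^3(1+z_j)_++\prod_{j=1}^3(1-z_j)_+-2 .
$$
The parameters were chosen to give the following inequality:

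\begin{lemma}\label{ineq}
Let $\theta\in[0,\infty)^3$. For every $(n,i)$, let $w_{n,i}\in[1/27,27]$, and let $z^{n,i}_j=\lambda_{n,i,j}\,\theta_j\,\sigma^{n,i}_j$ with $\lambda_{n,i,j}\in[1/9,9]$. Then
$$
J:=\sum_{n,i}m_n\,w_{n,i}\,\psi(z^{n,i})\ge0 .
$$
\end{lemma}

\begin{proof}
Put $h(s):=\min\{s,1\}$, $t_j:=\max\{\theta_j,1\}$, $t:=\max_jt_j$, and
$$
\Theta:=\sum_{j<k}h(\theta_j)h(\theta_k)\le3,\qquad\Lambda:=\sum_{n\ge0}m_n\,h(ta_n).
$$
Let $\hat z$ be the coordinatewise truncation of $z$ to $[-1,1]^3$. Since $(1\pm z_j)_+\ge1\pm\hat z_j\ge0$, we have
\begin{equation}\label{trunc}
\psi(z)\ge\psi(\hat z)=2(\hat z_1\hat z_2+\hat z_1\hat z_3+\hat z_2\hat z_3).
\end{equation}
If $|z_j|\le1/2$ for both $j\ne i$, then $(z_i-1)_+/4$ may be added to the right--hand side.

For $z=z^{n,i}$ and $\sigma=\sigma^{n,i}$ we have
$$
\tfrac19\,|\sigma_j|\,h(\theta_j)\le|\hat z_j|\le9\,h(\theta_j)\,h(t|\sigma_j|).
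$$
Since $\min\{p_{n,i},q_{n,i}\}\le a_n$, the two non--positive terms in \eqref{trunc} sum to at least $-162\,\Theta\,h(ta_n)$. The remaining term is at least $\frac2{81}q_{n,i}^2\prod_{j\ne i}h(\theta_j)$, and $m_nq_{n,i}^2=1$ for the three exceptional points.

Call $(l,i)$ \emph{admissible} if $i\ne l$ and $t_j\le1/(18\eps_l)$ for both $j\ne i$. For such a pair the additional term in \eqref{trunc} is available, and it is at least $(t_iR_l-9)_+/36$. Thus, for any admissible pair,
\begin{align*}
J&\ge\frac{2\,\Theta}{27\cdot81}+\frac{m_l\,(t_iR_l-9)_+}{27\cdot36}-3\cdot27\cdot162\,\Theta\Lambda\\
&\ge\frac{\Theta}{2916}\,\Bigl(1+m_l\,(t_iR_l-9)_+-\kappa\Lambda\Bigr).
\end{align*}
It remains to find an admissible pair for which the bracket is non--negative.

Let $n\ge0$ be least with $t\le1/(18\eps_n)$. For $k>n$ we have $\kappa m_ka_kt\le2^{-k-1}$, so
$$
\kappa\Lambda\le\kappa M_n+\kappa\,m_n\,h(ta_n)+\tfrac12,\qquad\text{where }M_0:=0 .
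$$
We distinguish three cases.
\begin{itemize}
\item[--] Let $n=0$. Take $(0,i)$ with $t_i=t$. Since $\kappa\eps_0\le1/18$, we have $\kappa\Lambda\le t/18+1/2\le1+(t-9)_+$.
\item[--] Let $n\ge1$ and $t_i>1/(18\eps_{n-1})$ for some $i\ne n$. Take $(n,i)$. By the definition of $\eps_{n-1}$,
$$
m_n(t_iR_n-9)\ge\kappa\,m_n(1+2^nM_n)\ge\kappa\,m_n+\kappa M_n .
$$
\item[--] Otherwise $n\in\{1,2,3\}$, $t=t_n>1/(18\eps_{n-1})$, and $(n-1,n)$ is admissible. We have $tR_{n-1}/2-9\ge tR_n-9\ge\kappa2^nM_n$, and hence
$$
m_{n-1}(tR_{n-1}-9)\ge\kappa M_n+2^{-n}R_{n-1}t\ge\kappa M_n+\kappa\,m_na_nt .
$$
\end{itemize}
In each case the bracket is non--negative.
\end{proof}

Let $T_1,T_2,T_3$ have the logistic distribution function $\Phi(t)=(1+e^{-t})^{-1}$, with density $\phi$. Let $\xi,\xi_1,\xi_2,\xi_3$ be uniform on $\{-1,1\}$, and let all these variables be independent. For $\sigma\in\R^3$, let $P_\sigma$ and $Q_\sigma$ be the distributions on $\R^6$ of
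$$
(T_j+\xi\sigma_j,\ -T_j+\xi\sigma_j)_{j=1,2,3}\qquad\text{and}\qquad(T_j+\xi_j\sigma_j,\ -T_j-\xi_j\sigma_j)_{j=1,2,3}.
$$
Let $P$ and $Q$ be the mixtures of the $P_{\sigma^{n,i}}$ and of the $Q_{\sigma^{n,i}}$, with weights proportional to $m_n$. The margins of $P$ have positive densities. With
$$
s(x):=\tfrac12(x_1+x_2,\ x_3+x_4,\ x_5+x_6),
$$
the support of $P$ is $\{x:s(x)\in\Sigma\}$. It is an antichain by Lemma \ref{anti} and \eqref{lift}.

\begin{lemma}\label{order}
We have $Q\preceq P$ and $Q\ne P$.
\end{lemma}

\begin{proof}
The distributions differ because $Q\{s=0\}=1$ and $P\{s=0\}=0$. Both are invariant under $x\mapsto-x$, so it suffices to consider an upper orthant
$$
O=\{x:x_{2j-1}>\alpha_j,\ x_{2j}>-\beta_j\text{ for }j=1,2,3\}.
$$
If $\alpha_j\ge\beta_j$ for some $j$, then $Q(O)=0$. Otherwise put
$$
\gamma_j:=\Phi(\beta_j)-\Phi(\alpha_j)>0,\qquad\theta_j:=\frac{\phi(\alpha_j)+\phi(\beta_j)}{\gamma_j},
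$$
where $\phi(\pm\infty):=0$. For $\sigma\in[-1,1]^3$ put
\begin{align*}
B_j&:=\frac12\int_{\alpha_j}^{\beta_j}\bigl(\phi(t+\sigma_j)+\phi(t-\sigma_j)\bigr)\,dt,\\
D_j&:=\frac12\int_{-\sigma_j}^{\sigma_j}\bigl(\phi(\alpha_j+t)+\phi(\beta_j+t)\bigr)\,dt .
\end{align*}
Then $Q_\sigma(O)=B_1B_2B_3$ and $B_j\pm D_j=\Phi(\beta_j\pm\sigma_j)-\Phi(\alpha_j\mp\sigma_j)$. Therefore
$$
P_\sigma(O)-Q_\sigma(O)=\tfrac12\,B_1B_2B_3\;\psi\Bigl(\frac{D_1}{B_1},\frac{D_2}{B_2},\frac{D_3}{B_3}\Bigr).
$$
Since $|(\log\phi)'|\le1$, a shift by at most $1$ changes $\phi$ by a factor in $[1/3,3]$. Hence $B_j/\gamma_j\in[1/3,3]$, and $D_j/B_j=\lambda_j\theta_j\sigma_j$ with $\lambda_j\in[1/9,9]$. Lemma \ref{ineq}, with weights $w=\prod_j(B_j/\gamma_j)$, now gives $P(O)\ge Q(O)$.
\end{proof}

\begin{lemma}\label{smmin}
The distribution $P$ is sm--minimal.
\end{lemma}

\begin{proof}
We verify the hypothesis of Lemma \ref{links}. Let $\mu$ be a link at $(i,j,u)$, and let $z\in\supp\mu$. Let $x\in\R^6$ have $(x_i,x_j)=u$ and $x'=z$. Every upper orthant containing $z$ has positive $P^+$--measure. Thus, for each $\delta>0$, some $y\in\supp P$ satisfies $y\ge x-\delta\one$. By compactness, $s(x)$ lies below a point of $\Sigma$. Similarly, it lies above one. As $\Sigma$ is an antichain, $s(x)\in\Sigma$.

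If $\{i,j\}$ is $\{1,2\}$, $\{3,4\}$ or $\{5,6\}$, this is possible only for countably many values of $u_1+u_2$. Hence $\mu=0$ for a dense set of $u$.

The other pairs are all treated alike, so let $(i,j)=(1,3)$. Then $\mu$ is concentrated on the countably many lines $\ell_\sigma:=\{z:s(x)=\sigma\}$, $\sigma\in\Sigma$. Fix $\sigma$ and $\delta>0$. The line $\ell_\sigma$ is covered by the closed upper orthants
$$
O^k:=\{y':y_2\ge2\sigma_1-u_1,\ y_4\ge2\sigma_2-u_2,\ y_5\ge k\delta,\ y_6\ge2\sigma_3-(k+1)\delta\},\qquad k\in\mathbb Z .
$$
Let $y\in\supp P$ satisfy $y_1>u_1$, $y_3>u_2$ and $y'\in O^k$. Then $s_1(y)>\sigma_1$ and $s_2(y)>\sigma_2$. Since $\Sigma$ is an antichain, $g(y):=2\sigma_3-y_5-y_6$ is positive. Moreover,
$$
k\delta\le y_5<y_5+g(y)\le(k+1)\delta .
$$
Thus $k$ is determined by $y$, and $g(y)\le\delta$. It follows that
$$
\mu(\ell_\sigma)\le\sum_kP^+(O^k)\le P\{0<g\le\delta\},
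$$
which tends to $0$ with $\delta$. Hence $\mu=0$.
\end{proof}

\end{document}
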